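\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathfrak{R}}

\title{A Short Regret Analysis for Online Non-convex Optimization\\ with Long-term Non-convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Pan, Xu and Huang that their Follow the Perturbed-Regularized-Leader algorithm has expected static average regret $O((\log d+1)T^{-1/9})$ for Lipschitz non-convex targets and long-term constraints. The dual problem is solved in closed form. As a result, the cost of each period nearly equals the increment of the perturbed minimax value, and one telescoping sum bounds the regret from both sides. The proof yields the bound $C(T^{-1/9}+dT^{-2/9})$ with $C$ independent of the dimension $d$, and one oracle call per period suffices.
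\end{abstract}

\noindent\textbf{Keywords:} Online learning, Long-term constraints, Follow-the-Perturbed-Leader, Minimax value

\section{Introduction}

Consider a learner who picks a point $x_t$ from a non-empty compact set $\X\subseteq\mathbb{R}^d$ in each of $T$ periods. Period $t$ brings a target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$. Given thresholds $b_i\ge 0$, the offline problem behind the learner's benchmark is
\begin{equation}\label{offline}
\min_{x\in\X}\ \frac1T\sum_{t=1}^T f_t(x)
\qquad\text{s.t.}\qquad
\frac1T\sum_{t=1}^T c_{it}(x)\le b_i,\quad i=1,\dots,I.
\end{equation}
No convexity is required of the set or of the functions. We work in the setting of Pan, Xu and Huang \cite{PXH}.

\begin{assumption}\label{A1}
For some constant $G$, all the functions $f_t$ and $c_{it}-b_i$ are $G$-Lipschitz on $\X$ in the $\ell_1$-norm and are at most $G$ in absolute value.
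\end{assumption}

\begin{assumption}\label{A2}
The adversary is oblivious: the functions are arbitrary, but are fixed before the first period.
\end{assumption}

In \cite{PXH}, the uniform bound on function values is treated as a consequence of the Lipschitz assumption (see Section~4.1 and Appendix~A there); we list it explicitly. That paper also assumes that \eqref{offline} is feasible, which we do not need.

\subsection{Prior Work}

Online learning under long-term constraints goes back to Mannor et al.\ \cite{MTY}. For non-convex functions, Castiglioni et al.\ \cite{CCMRG} obtained reward and violation guarantees in terms of a feasibility parameter, and Zhang et al.\ \cite{ZLX} bounded the residuals of the KKT conditions. Rivera Cardoso et al.\ \cite{RWX} studied convex-concave games and measured the distance between the cumulative payoff and the minimax value in hindsight. The regret used below comes from this criterion.

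Without constraints, Kalai and Vempala \cite{KV} analyzed Follow-the-Perturbed-Leader for linear losses. Agarwal et al.\ \cite{AGH} showed that an exponentially distributed linear perturbation also stabilizes the minimizers of non-convex losses, giving average regret $O(\mathrm{poly}(d)T^{-1/3})$. Suggala and Netrapalli \cite{SN} improved the exponent to $1/2$, and Charikar et al.\ \cite{CPT} made the method adaptive to curvature.

Pan et al.\ \cite{PXH} combined the approaches of \cite{RWX} and \cite{AGH} to obtain the theorem considered here. Theirs is the only earlier proof we know. It uses two inductions, one for each sign of the regret (their Lemma~1), five estimates on the distances among three random dual sequences (Lemma~4), and a coordinatewise case analysis to remove the regularizer (Lemma~5). It refers to \cite{AGH} for the remaining steps of primal stability (Lemma~3) and ends with a sample average approximation bound.

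We borrow three ideas. Telescoping the optimal value is the potential-function form of the be-the-leader argument \cite{KV,ALST}. Passing to the function $\max_y$, whose maximizer is Lipschitz in $x$, is standard in offline nonconvex-strongly-concave optimization \cite{LJJ}. Finally, our Lemma~\ref{primal} is the stability argument of Agarwal et al.\ \cite{AGH}, applied to the same minimizers as in \cite[Lemma~3]{PXH}. We prove it in full.

\subsection{Main Contributions of the Paper}

\begin{enumerate}
\item \textbf{A simpler proof}: One deterministic inequality (Lemma~\ref{dual}), read off from an explicit formula for the multipliers, and one telescoping sum replace Lemmas 1, 4 and 5 of \cite{PXH}. Both signs of the regret are handled at once, and the dual direction needs no probabilistic estimate. No result from the literature on online learning is assumed.

\item \textbf{A stronger statement}: The coefficient of $T^{-1/9}$ does not depend on $d$. The bound holds for every number $M$ of oracle calls per period, and for $M=1$ it holds without connectedness of $\X$.
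\end{enumerate}

\subsection{Outline of the Paper}

Section~\ref{sec:regret} defines the regret, and Section~\ref{sec:alg} states the algorithm and the theorem. Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:end} concludes. The appendix, which the proof does not use, shows that two stronger readings of the theorem are false.

\section{Regret Formulation}\label{sec:regret}

Fix $y_{\max}>0$ and let $\Y=[0,y_{\max}]^I$. For $x\in\X$ and $y=(\gamma_1,\dots,\gamma_I)\in\Y$, the cost of period $t$ and the value in hindsight are
\[
L_t(x,y)=f_t(x)+\sum_{i=1}^I\gamma_i\,[c_{it}(x)-b_i],
\qquad
V^*=\min_{x\in\X}\max_{y\in\Y}\sum_{t=1}^T L_t(x,y).
\]
The \emph{Expected Static Average (ESA) regret} of a random sequence $(x_t,y_t)$ is
\[
\Reg_T=\frac1T\,\E\left|\sum_{t=1}^T L_t(x_t,y_t)-V^*\right|.
\]
Pan et al.\ first write the benchmark with $y\ge0$, and then replace it by the one over $\Y$ for their whole analysis \cite[Section~3]{PXH}. We use the same benchmark; Appendix~\ref{app} shows that the replacement is necessary.

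Saddle points need not exist, so the algorithm relies on the following notion.

\begin{dfn}[Global minimax point \cite{JNJ}]
A pair $(u,v)\in\X\times\Y$ is a global minimax point of a continuous function $H$ if $u$ minimizes $\max_{y\in\Y}H(\cdot,y)$ over $\X$ and $v$ maximizes $H(u,\cdot)$ over $\Y$.
\end{dfn}

\section{The Algorithm and Main Results}\label{sec:alg}

Given $\lambda>0$ and $0<\alpha\le1/2$, put
\[
\lambda_t=\lambda I\,t^{-\alpha},\qquad
\bar L_t(x,y)=L_t(x,y)+\lambda_t\sum_{i=1}^I\log(1+\gamma_i),\qquad
S_t=\sum_{n<t}\bar L_n .
\]
Algorithm~\ref{alg} is the algorithm of \cite{PXH}. As in the analysis there, the perturbation is subtracted once from the cumulative function. The distribution $\mathrm{Exp}(\eta)$ has mean $1/\eta$, and the oracle breaks ties by any fixed measurable rule.

\begin{algorithm}[ht]
\caption{Follow the Perturbed-Regularized-Leader (FTPRL) \cite{PXH}}\label{alg}
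\begin{algorithmic}
\STATE Parameters: $\alpha=1/9$, $\eta=T^{-2/3}$, $\lambda>0$ and an integer $M\ge1$.
\FOR{$t=1,\dots,T$}
\FOR{$m=1,\dots,M$}
\STATE Sample a fresh vector $\theta_{tm}\in\mathbb{R}^d$ with independent $\mathrm{Exp}(\eta)$ coordinates.
\STATE Let $(x_{tm},y_{tm})$ be a global minimax point of $S_t(x,y)-\theta_{tm}^\top x$.
\ENDFOR
\STATE Output $(x_t,y_t)\in\X\times\Y$ with $L_t(x_t,y_t)=\frac1M\sum_{m=1}^M L_t(x_{tm},y_{tm})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\X$ is connected, then $L_t(\X\times\Y)$ is an interval, so the last step is possible. If $M=1$, one simply outputs $(x_{t1},y_{t1})$, which requires neither connectedness nor knowledge of $L_t$. Let $x_{\max}=\max_{x\in\X}\|x\|_1$.

\begin{thm}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and suppose that $\X$ is connected or that $M=1$. There is a constant $C$, depending only on $G,I,\lambda,x_{\max},y_{\max}$, such that for all $d$ and $T$ Algorithm~\ref{alg} satisfies
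\begin{equation}\label{bound}
\Reg_T\le C\left(T^{-1/9}+d\,T^{-2/9}\right).
\end{equation}
In particular, for connected $\X$ and $M=\lceil T^{2/9}\rceil$, we have $\Reg_T=O((\log d+1)T^{-1/9})$ as $T\to\infty$, with an implied constant independent of $d$.
\end{thm}

\begin{rem}[Dependence on $d$]\label{rem:d}
The last assertion is \cite[Theorem~1]{PXH}. It follows from \eqref{bound}, which gives $\Reg_T\le2CT^{-1/9}$ for $T\ge d^9$, without even the logarithm. A polynomial dependence on $d$ is also present in \cite{PXH}, inside the constant that its Lemma~3 takes from \cite{AGH}. Some such dependence is unavoidable: by Proposition~\ref{lower}, no bound $C(\log d+1)T^{-1/9}$ holds for all pairs $(d,T)$ simultaneously.
\end{rem}

\section{Regret Analysis}\label{sec:proof}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $G,I,\lambda,x_{\max},y_{\max}$. The values of $\alpha$ and $\eta$ are substituted only at the end. Assumption~\ref{A1} and the definition of $\bar L_t$ give, on $\X\times\Y$,
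\begin{equation}\label{basic}
|L_t|\lesssim1,\qquad
|\bar L_t-L_t|\lesssim t^{-\alpha},\qquad
|L_t(x,y)-L_t(x',y')|\lesssim\|x-x'\|_1+\|y-y'\|_1 .
\end{equation}
Define the continuous functions
\[
\Phi_t(x)=\max_{y\in\Y}S_t(x,y),\qquad \Delta_t=\Phi_{t+1}-\Phi_t .
\]
For $1\le t\le T+1$, let $(u_t(\theta),v_t(\theta))$ be the oracle's answer for $S_t(x,y)-\theta^\top x$. Thus $u_t$ minimizes $\Phi_t(x)-\theta^\top x$, and $v_t$ maximizes $S_t(u_t,\cdot)$. We show that $\Delta_t$ is close to the cost of period $t$, then that $u_{t+1}$ is close to $u_t$, and then we sum over $t$.

\subsection{Eliminating the Dual Direction}

\begin{lem}[Increment versus cost]\label{dual}
Let $1\le t\le T$. Then $|\Delta_t|\lesssim1$. Moreover, if $x,x'\in\X$ and $y$ maximizes $S_t(x,\cdot)$, then
\[
|\Delta_t(x')-L_t(x,y)|\lesssim t^{-\alpha}+t^{\alpha}\|x-x'\|_1 .
\]
\end{lem}

\begin{proof}
Let $y'$ maximize $S_t(x',\cdot)$ and let $y''$ maximize $S_{t+1}(x',\cdot)$. The inequalities $\Phi_{t+1}(x')\ge S_{t+1}(x',y')$ and $\Phi_t(x')\ge S_t(x',y'')$ say that
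\begin{equation}\label{sandwich}
\bar L_t(x',y')\le\Delta_t(x')\le\bar L_t(x',y'').
\end{equation}
By \eqref{basic}, this gives $|\Delta_t|\lesssim1$, which also settles the case $t=1$.

For $t\ge2$, set $\Lambda_t=\sum_{n<t}\lambda_n$ and $z_{it}(x)=\Lambda_t^{-1}\sum_{n<t}[b_i-c_{in}(x)]$. The multiplier $\gamma_i$ enters $S_t$ only through $\Lambda_t[\log(1+\gamma_i)-\gamma_i z_{it}(x)]$. Its unique optimal value is therefore
\begin{equation}\label{formula}
\gamma_i=\frac1{\Pi(z_{it}(x))}-1,
\qquad\text{where $\Pi$ is the projection onto }\Big[\frac1{1+y_{\max}},\,1\Big].
\end{equation}
This is a $(1+y_{\max})^2$-Lipschitz function of $z_{it}(x)$, and the function is the same for all $t$. Since $\lambda_n$ decreases, $\Lambda_t\ge(t-1)\lambda_t$ and $\Lambda_{t+1}\ge t\lambda_t$. Hence $|z_{it}|\le G/\lambda_t$, and
\[
|z_{it}(x)-z_{it}(x')|\le\frac{G}{\lambda_t}\|x-x'\|_1,
\qquad
|z_{i,t+1}-z_{it}|=\frac{|b_i-c_{it}-\lambda_tz_{it}|}{\Lambda_{t+1}}\le\frac{2G}{t\lambda_t}.
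\]
It follows that $\|y-y'\|_1\lesssim t^\alpha\|x-x'\|_1$ and $\|y'-y''\|_1\lesssim t^{\alpha-1}\le t^{-\alpha}$. By \eqref{basic}, both ends of \eqref{sandwich} differ from $L_t(x,y)$ by at most a constant times $t^{-\alpha}+t^\alpha\|x-x'\|_1$.
\end{proof}

\subsection{Bounding the Primal Movement}

From now on, $\theta$ is a single random vector with independent $\mathrm{Exp}(\eta)$ coordinates.

\begin{lem}[Primal stability, after \cite{AGH}]\label{primal}
For $1\le t\le T$, we have $\E\|u_{t+1}(\theta)-u_t(\theta)\|_1\lesssim d\sqrt\eta$.
\end{lem}

\begin{proof}
Let $B=\max_{\X}|\Delta_t|\lesssim1$ and $h=\eta^{-1/2}$. Fix a coordinate $k$, indicated by a superscript, and put $\tilde\theta=\theta+he_k$, where $e_k$ is the $k$th unit vector. For $r,s\in\{t,t+1\}$, the minimizers $w=u_r(\theta)$ and $\tilde w=u_s(\tilde\theta)$ satisfy
\[
\Phi_r(w)-\theta^\top w\le\Phi_r(\tilde w)-\theta^\top\tilde w,
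\qquad
\Phi_s(\tilde w)-\tilde\theta^\top\tilde w\le\Phi_s(w)-\tilde\theta^\top w .
\]
Adding these and using $|\Phi_r-\Phi_s|\le B$ gives $w^{(k)}\le\tilde w^{(k)}+2B/h$. Let $a=\min\{u_t^{(k)},u_{t+1}^{(k)}\}$. Choosing $r$ to maximize $w^{(k)}$ and $s$ to minimize $\tilde w^{(k)}$, and subtracting $a(\theta)$, we get
\begin{equation}\label{shift}
\big|u_{t+1}^{(k)}(\theta)-u_t^{(k)}(\theta)\big|\le a(\tilde\theta)-a(\theta)+2B/h .
\end{equation}
By memorylessness, $\tilde\theta$ is distributed as $\theta$ conditioned on $\theta^{(k)}\ge h$. The complementary event has probability $p=1-e^{-\eta h}\le\eta h$, and $|a|\le x_{\max}$. So
\[
\E\,a(\tilde\theta)-\E\,a(\theta)
=p\left(\E\,a(\tilde\theta)-\E\big[a(\theta)\mid\theta^{(k)}<h\big]\right)\le2x_{\max}\eta h .
\]
The left side of \eqref{shift} thus has mean at most $2(x_{\max}+B)\sqrt\eta$. Summing over $k$ proves the lemma.
\end{proof}

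\subsection{Bounding the ESA Regret}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V_t=\min_{x\in\X}\{\Phi_t(x)-\theta^\top x\}$, and write $u_t,v_t$ for $u_t(\theta),v_t(\theta)$. Using $u_{t+1}$ as a candidate in $V_t$, and $u_t$ as a candidate in $V_{t+1}$, gives
\[
\Delta_t(u_{t+1})\le V_{t+1}-V_t\le\Delta_t(u_t).
\]
Apply Lemma~\ref{dual} to both ends, with $(x,y)=(u_t,v_t)$:
\begin{equation}\label{step}
|V_{t+1}-V_t-L_t(u_t,v_t)|\lesssim t^{-\alpha}+t^\alpha\|u_{t+1}-u_t\|_1 .
\end{equation}
The increments sum to $V_{T+1}-V_1$. Changing a function by at most $\varepsilon$ everywhere changes its minimax value by at most $\varepsilon$. Since $S_1=0$, $|\theta^\top x|\le x_{\max}\|\theta\|_1$ and $|\bar L_t-L_t|\lesssim t^{-\alpha}$, we obtain
\begin{equation}\label{ends}
|V_1|+|V_{T+1}-V^*|\lesssim\|\theta\|_1+\sum_{t=1}^T t^{-\alpha}.
\end{equation}
Sum \eqref{step} over $t$, add \eqref{ends} and take expectations. Lemma~\ref{primal}, together with $\E\|\theta\|_1=d/\eta$ and $\sum_{t\le T}t^{-\alpha}\le2T^{1-\alpha}$, gives
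\begin{equation}\label{mean}
\E\left|\sum_{t=1}^T L_t(u_t,v_t)-V^*\right|\lesssim T^{1-\alpha}+d\,T^{1+\alpha}\sqrt\eta+\frac d\eta .
\end{equation}

The total cost of the algorithm is $Z=\frac1M\sum_{t,m}L_t(u_t(\theta_{tm}),v_t(\theta_{tm}))$. Each $\theta_{tm}$ has the law of $\theta$, so $\E Z=\E\sum_tL_t(u_t,v_t)$, and \eqref{mean} bounds $|\E Z-V^*|$. The $TM$ summands are bounded, and they are independent by Assumption~\ref{A2}. Hence $\E|Z-\E Z|\le\sqrt{\operatorname{Var}Z}\lesssim\sqrt{T/M}$. Dividing by $T$,
\begin{equation}\label{general}
\Reg_T\lesssim T^{-\alpha}+d\,T^{\alpha}\sqrt\eta+\frac d{\eta T}+\frac1{\sqrt{MT}} .
\end{equation}
For $\alpha=1/9$ and $\eta=T^{-2/3}$, the four terms are $T^{-1/9}$, $dT^{-2/9}$, $dT^{-1/3}$ and at most $T^{-1/2}$. This proves \eqref{bound}.
\end{proof}

\begin{rem}[The exponent $1/9$]
The exponent is exact for the parameters of Algorithm~\ref{alg}. Take $\X=\{0\}$, $I=1$, $f_t=0$, $b_1=0$ and $c_{1t}=-\lambda_t/(1+y_{\max})$. Then $V^*=0$, while by \eqref{formula} every period $t\ge2$ costs $-\lambda_ty_{\max}/(1+y_{\max})$. So $\Reg_T$ has order $T^{-1/9}$. Other parameters do better: with $\alpha=1/5$ and $\eta=T^{-4/5}$, inequality \eqref{general} gives $\Reg_T\lesssim dT^{-1/5}$.
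\end{rem}

\section{Conclusion}\label{sec:end}

Once the multipliers are written explicitly, FTPRL is Follow-the-Perturbed-Leader on the functions $\Phi_t$, and its cost in each period is close to the increment of the optimal value. The theorem of Pan, Xu and Huang follows by summing these increments. The leading term $T^{-1/9}$ is the bias of the regularizer, which explains why its coefficient is free of the dimension. We leave open the best ESA rate attainable with one oracle call per period.

\appendix
\section{Limits of the Statement}\label{app}

\paragraph{The benchmark must use the box $\Y$.}
Let $\X=[0,1]$, $I=1$, $b_1=0$, $c_{1t}(x)=x$ and $f_t(x)=-(1+y_{\max})x$. Then $V^*=-T$, so by Theorem~\ref{main} the average cost of the algorithm tends to $-1$ in mean. The minimax value over all $y\ge0$ is $0$. For every fixed $y_{\max}$, the regret against that value therefore tends to $1$ on this instance.

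\paragraph{The logarithmic rate cannot be uniform in $(d,T)$.}
The next result supports Remark~\ref{rem:d}, since $(\log(8T)+1)T^{-1/9}\to0$. It is a packing argument of a standard kind; see \cite[Theorem~14.5]{Haz} for a related lower bound on the Euclidean ball.

\begin{pro}\label{lower}
For all $T$ and $M$, there is a feasible instance with $d=8T$, convex $\X$, $x_{\max}=1$ and $G=2$ on which Algorithm~\ref{alg} has $\Reg_T\ge1/2$.
\end{pro}

\begin{proof}
Let $\X=[-1/d,1/d]^d$ and $c_{it}\equiv b_i$, so that $L_t=f_t$. By Hoeffding's inequality, the vertices that differ from a given vertex in at most $d/4$ coordinates form a fraction at most $e^{-d/8}\le2^{-T}$ of all vertices. Greedy selection therefore gives vertices $p_s$, indexed by $s\in\{0,1\}^T$, at pairwise $\ell_1$-distance greater than $1/2$. The function
\[
g_t(x)=\min\Big\{1,\ 2\min_{s:\,s_t=0}\|x-p_s\|_1\Big\}
\]
is $2$-Lipschitz, takes values in $[0,1]$, and satisfies $g_t(p_s)=s_t$.

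Draw $\sigma\in\{0,1\}^T$ uniformly and let $f_t=|g_t-\sigma_t|$. Every $f_t$ is non-negative and vanishes at $p_\sigma$, so $V^*=0$. The point $x_{tm}$ is independent of $\sigma_t$, so $f_t(x_{tm})$ has mean $1/2$. Thus $\Reg_T$ averages to $1/2$ over $\sigma$, and some fixed $\sigma$ gives $\Reg_T\ge1/2$.
\end{proof}

\end{document}
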